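# THE BEST POSSIBLE BREAKDOWN POINT OF RUNNING REGRESSION QUANTILES OF HIGH ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a running regression quantile can be reduced by raising the order $p$ of the local polynomial. We determine how much robustness can be retained when this is done. For a scalar covariate and a bounded, nonnegative kernel with compact support, we study the limiting fraction of the responses in the window which must be replaced to make the fit unbounded. For the running median, this fraction is at most $1/(p+2)$, whatever the kernel. For the running $\alpha$-quantile, its supremum over kernels is asymptotic to $2\min(\alpha,1-\alpha)/p$ as $p\to\infty$. The supremum is attained asymptotically by a kernel which depends on $p$ and interpolates the binomial coefficients. At interior points, this kernel estimates the quantile curve with at most $\pi/2+o(1)$ times the smallest asymptotic variance available from the same window. The uniform, Epanechnikov, biweight and tricube kernels attain only order $p^{-2}$. The main step is a sharp form of Logan's concentration inequality: a set of measure one carries at most half of the $L_1$ norm of a real function with spectrum in $[-\pi,\pi]$.

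*Key words and phrases:* Band-limited function, breakdown point, kernel function, local regression, Logan's phenomenon, regression quantiles.

## 1. Introduction

Suppose that we observe $(Y_1,X_1),\ldots,(Y_n,X_n)$ from the model

$$Y_i=m(X_i)+s(X_i)e_i,\qquad 1\le i\le n, \tag{1.1}$$

and wish to estimate the smooth functions $m$ and $s$ and their derivatives when some of the responses may be gross errors. Welsh (1996) does this by fitting kernel weighted versions of the regression quantiles of Koenker and Bassett (1978), using polynomials of order $p$. Two conclusions of that paper are that the estimators are robust and that their bias can be reduced by increasing $p$. These properties compete, because a more flexible polynomial can more easily follow a few outliers. Our purpose is to find the best compromise that any choice of kernel can achieve.

The breakdown of $L_1$ regression under contamination of the responses is governed by an inequality involving only the design; see He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992) and Mizera and Müller (1999). The work closest to ours is that of Giloni and Simonoff (2005), who study the conditional breakdown of local polynomial $L_1$ estimators and use it to compare kernels. Giloni, Simonoff and Sengupta (2006) choose weights to improve the breakdown of linear $L_1$ regression. In approximation theory, Benyamini, Kroó and Pinkus (2012) and Nakatsukasa and Townsend (2021) show that unweighted $L_1$ fits of degree $p$ resist corruption on sets of measure of order $p^{-2}$. We know of no earlier solution to the problem of optimising over all kernels.

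We show that the best breakdown point is of order $p^{-1}$, find its asymptotic constant for every quantile, and give an explicit kernel which attains it. The kernel converts the problem into one about functions $f$ with spectrum in $[-\pi,\pi]$. Logan (1965) proved that a set of measure less than $1/2$ carries less than half of the $L_1$ norm of such a function; see also Donoho and Stark (1989) and Donoho and Logan (1992). The optimal bound on $\|f\|_\infty/\|f\|_1$, due to Hörmander and Bernhardsson (1993), raises $1/2$ to $0.924$, which is the best value known to us for arbitrary sets. We prove that the exact threshold for real $f$ is $1$, and obtain the corresponding threshold for asymmetric loss.

Section 2 defines the procedure and its breakdown point. Section 3 contains the main results and discusses their scope, and Section 4 treats particular kernels.

## 2. Running Regression Quantiles and Their Breakdown

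We fix a point $x$ and assume that

(i) the $X_i$ are independent real random variables with a common density which is continuous and positive at $x$;

(ii) $h\to0$ and $nh\to\infty$; and

(iii) $K$ is bounded, measurable and nonnegative, vanishes outside $[-1,1]$ and has $\int K=1$.

No condition on the errors is needed. We write $\mathcal P_p$ for the real polynomials of degree at most $p$, $|E|$ for the Lebesgue measure of a set $E$, and $y_\pm=\max(\pm y,0)$. For $0<\alpha<1$, put $\rho_\alpha(y)=\alpha y_++(1-\alpha)y_-$.

**• Running regression quantiles**

Let $u_i=(X_i-x)/h$, and let $\hat P\in\mathcal P_p$ minimise

$$\sum_{i=1}^n K(u_i)\,\rho_\alpha\{Y_i-P(u_i)\}. \tag{2.1}$$

When there are several minimisers, we take one which interpolates $p+1$ observations with positive weight, as the simplex algorithm does. The estimate of the $r$th derivative of the conditional $\alpha$-quantile at $x$ is $h^{-r}\hat P^{(r)}(0)$, $0\le r\le p$.

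The asymptotic variance for $r=0$ in Theorem 3.1 of Welsh (1996) depends on the kernel through the factor

$$v_p(K)=\int \kappa(u)^2K(u)^2\,du,$$

where $\kappa\in\mathcal P_p$ is defined by $\int\kappa PK=P(0)$ for all $P\in\mathcal P_p$.

**• The breakdown point**

Let $n_h$ be the number of $u_i$ in $[-1,1]$. The conditional breakdown point $\hat\varepsilon_n$ is the smallest fraction of the corresponding $n_h$ responses whose replacement can make $\hat P$ arbitrarily large. Its population counterpart is

$$\varepsilon_p(K,\alpha)=\inf\Big\{\tfrac12|E| : E\subset[-1,1],\ \int_E|P|K>\int\rho_\alpha(P)K\ \text{ for some }P\in\mathcal P_p\Big\}. \tag{2.2}$$

The infimum is unchanged if we allow equality and require $P\neq0$. Indeed, in the case of equality $\int_{E^c}|P|K=\int\rho_\alpha(-P)K>0$, so an arbitrarily small enlargement of $E$ makes the inequality strict. Replacing $P$ by $-P$ shows that $\varepsilon_p(K,\alpha)=\varepsilon_p(K,1-\alpha)$. We therefore assume from now on that $0<\alpha\le1/2$.

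The following lemma adapts the known criterion for $L_1$ regression. It also shows that breakdown affects every derivative estimate.

**Lemma 2.1.** *Under Conditions* (i)–(iii)*, with $p$, $K$ and $\alpha$ fixed, $\hat\varepsilon_n\to\varepsilon_p(K,\alpha)$ in probability. The same is true if breakdown is defined by the unboundedness of any specified one of the $\hat P^{(r)}(0)$, $0\le r\le p$.*

**Proof.** For a set $J$ of indices in the window, put

$$D(J,P)=\sum_{i\in J}K(u_i)|P(u_i)|-\sum_iK(u_i)\rho_\alpha\{-P(u_i)\}.$$

Suppose first that $D(J,P)<0$ for all $P\ne0$, and replace the responses in $J$ arbitrarily. We have $\rho_\alpha(y-z)-\rho_\alpha(y)\ge-\rho_\alpha(z)$ and $\rho_\alpha(z)+\rho_\alpha(-z)=|z|$. Hence the value of (2.1) at $P$ exceeds its value at $0$ by at least $-D(J,P)-C$, where $C$ depends only on the retained data. By homogeneity, the fit stays bounded.

Suppose next that $D(J,P)>0$ for some $P$. Discard from $J$ the indices with $P(u_i)=0$, and replace the remaining responses in $J$ by $ty_i$, where $y_iP(u_i)>0$ and $t\to\infty$. For a small fixed $c>0$, adding $ctP$ to any bounded fit changes (2.1) by $-ctD(J,P)+O(1)$. Thus $\|\hat P\|\to\infty$.

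For large $t$, the set $I$ of $p+1$ interpolated observations must therefore meet $J$. Writing $\ell_i$ for the Lagrange polynomials of $I$, we have

$$\hat P^{(r)}(0)=t\sum_{i\in I\cap J}y_i\,\ell_i^{(r)}(0)+O(1).$$

Almost surely no $\ell_i^{(r)}(0)$ vanishes. We can then choose the $y_i$ so that none of these finitely many sums is zero, and every $\hat P^{(r)}(0)$ diverges.

Finally, the average of the $j$ largest values of $K(u_i)|P(u_i)|$, multiplied by $j/n_h$, equals

$$\min_{c\ge0}\Big[\frac{jc}{n_h}+\frac1{n_h}\sum_{|u_i|\le1}\{K(u_i)|P(u_i)|-c\}_+\Big].$$

The summands are Lipschitz in $(P,c)$, and the density of the $u_i$ in the window converges uniformly to $1/2$. By the uniform law of large numbers, the maximum of $D(J,P)/n_h$ over sets of size $\lfloor en_h\rfloor$ converges in probability, uniformly on $\|P\|=1$, to

$$\frac12\max_{|E|=2e}\Big\{\int_E|P|K-\int\rho_\alpha(-P)K\Big\}.$$

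For $e<\varepsilon_p(K,\alpha)$ this is negative, uniformly in $P$ by compactness. For $e>\varepsilon_p(K,\alpha)$ it is positive for some $P$. ∎

## 3. Theoretical Results

### 3.1. Theorems

We begin with bounds which no kernel can exceed. The inequality in (2.2) is linear in $K$. It is therefore enough to find a family of pairs $(P,E)$ for which the functions $1_E|P|-\rho_\alpha(P)$ average to zero at almost every point.

**Theorem 3.1.** (a) *For every $p\ge0$ and every $K$ satisfying* (iii)*,*

$$\varepsilon_p(K,1/2)\le\frac1{p+2}.$$

(b) *For fixed $0<\alpha\le1/2$, as $p\to\infty$,*

$$\sup_K\varepsilon_p(K,\alpha)\le\{2\alpha+o(1)\}/p,$$

*where the supremum is over all kernels satisfying* (iii)*.*

**Proof.** (a) Let $a_1<\cdots<a_{p+1}$ divide $[-1,1]$ into intervals $E_0,\ldots,E_{p+1}$, and put $\Omega(u)=\prod_j(u-a_j)$. Define

$$R_0=\frac1{u-a_1},\qquad R_j=\frac1{u-a_{j+1}}-\frac1{u-a_j}\quad(1\le j\le p),\qquad R_{p+1}=\frac{-1}{u-a_{p+1}}.$$

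On $[-1,1]$, $R_j$ is negative on $E_j$ and positive elsewhere. The functions $P_j=\Omega R_j$ are nonzero members of $\mathcal P_p$, and almost everywhere

$$\sum_{j=0}^{p+1}(2\cdot1_{E_j}-1)|P_j|=-|\Omega|\sum_{j=0}^{p+1}R_j=0. \tag{3.1}$$

Integrating against $K$ shows that $\int_{E_j}|P_j|K\ge\frac12\int|P_j|K$ for some $j$. Taking the intervals to have equal length proves (a).

(b) Put $d=\lfloor p/2\rfloor+1$ and fix $w,\eta>0$. Let $c_1,\ldots,c_d$ be equally spaced on $[-1-w,1+w]$, and write

$$Z(u)=\prod_{k=1}^d(u-c_k-\mathrm i\eta)=|Z(u)|e^{\mathrm i\phi(u)},\qquad \phi'(u)=\sum_{k=1}^d\frac{\eta}{(u-c_k)^2+\eta^2}.$$

The phase $\phi$ increases by $d\pi$ along the real line. For $0<t<\pi$, consider the real polynomials

$$U=|Z|\sin(\phi-t),\qquad V=|Z|\sin(\phi-t-\pi\alpha).$$

Except for one value of $t$, each has degree $d$ and $d$ simple real zeros.

The set $\{UV<0\}$ consists of $d$ arcs $E_1,\ldots,E_d$ of the projective line, one of which may pass through infinity. The arc $E_j$ runs from a zero $a_j$ of $U$ to a zero $b_j$ of $V$, and $\int_{E_j}\phi'=\pi\alpha$. Put

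$$P_j=UV\Big(\frac1{u-b_j}-\frac1{u-a_j}\Big)\in\mathcal P_{2d-2}\subset\mathcal P_p.$$

The bracket is negative exactly on $E_j$. Thus $P_j$ is negative on the other arcs, and positive on $E_j$ and off the arcs. It follows that

$$1_{E_j}|P_j|-\rho_\alpha(P_j)=(1_{\{UV<0\}}-\alpha)P_j.$$

Moreover,

$$\sum_jP_j=UV'-U'V=|Z|^2\phi'\sin\pi\alpha,$$

which does not depend on $t$. For each $u$, we have $U(u)V(u)<0$ for a fraction $\alpha$ of the values of $t$. Hence

$$\int_0^\pi\sum_j\{1_{E_j}|P_j|-\rho_\alpha(P_j)\}\,dt=0.$$

For every $K$ there are therefore $t$ and $j$ with $\int_{E_j}|P_j|K\ge\int\rho_\alpha(P_j)K$. This gives

$$\varepsilon_p(K,\alpha)\le\frac{\pi\alpha}{2\min_{[-1,1]}\phi'}.$$

By convergence of Riemann sums,

$$\liminf_{d\to\infty}\ d^{-1}\min_{[-1,1]}\phi'\ge\frac{\arctan(w/\eta)}{1+w}.$$

The right side tends to $\pi/2$ if we let $\eta\to0$ and then $w\to0$. Since $d\sim p/2$, (b) follows. ∎

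To attain these bounds, we have to control outliers of both signs placed on an arbitrary set. Let $\mathcal B$ be the class of real, continuous, integrable functions on the line whose Fourier transforms vanish outside $[-\pi,\pi]$. Its members extend to entire functions. Fourier inversion gives

$$\|f\|_\infty\le\|f\|_2,\qquad \|f''\|_\infty\le\frac{\pi^2}{3}\|f\|_1,\qquad f\in\mathcal B. \tag{3.2}$$

We also use the theorem of Hörmander and Bernhardsson (1993) that the best constant in $\|f\|_\infty\le C\|f\|_1$, for entire functions of exponential type at most $\pi$, is $0.5409288\ldots$; see also Brevig, Chirre, Ortega-Cerdà and Seip (2024). In particular,

$$\|f\|_\infty\le0.541\,\|f\|_1,\qquad f\in\mathcal B. \tag{3.3}$$

**Theorem 3.2.** *Let $f\in\mathcal B$ and $0<\alpha\le1/2$. For every measurable set $E$ with $|E|\le2\alpha$,*

$$\int_E|f|\le\int\rho_\alpha(f). \tag{3.4}$$

*In particular, $\int_E|f|\le\frac12\|f\|_1$ whenever $|E|\le1$. The bound $2\alpha$ on $|E|$ cannot be increased.*

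**Proof.** We first treat sets on which $f$ has one sign, and then show that a counterexample would have to be of this kind.

*Step 1: one sign.* We claim that, for $0<\beta<1$,

$$\int_Sf_+\le\int\rho_\beta(f)\qquad\text{whenever }|S|=2\beta. \tag{3.5}$$

By approximation, we may take $S$ to be a finite union of bounded intervals $(a_j,b_j)$ with disjoint closures. We use a change of variable of the type introduced by Boole (1857), built from the exponential transform used by Stein and Weiss (1959) and in the Markov moment problem (Krein and Nudel'man (1977)). Put

$$H(z)=\prod_j\frac{z-b_j}{z-a_j}=\exp\int_S\frac{dt}{t-z},\qquad G(z)=\frac{2\beta}{1-H(z)}.$$

In the upper half-plane, the imaginary part of the integral lies in $(0,\pi)$. Hence $H$ and $G$ map that half-plane into itself. Also $G$ is a real rational function with $G(z)/z\to1$ at infinity. It therefore has the form

$$G(z)=z+c+\sum_k\frac{w_k}{y_k-z},\qquad w_k>0,$$

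with $c$ and the $y_k$ real. In particular, $\operatorname{Im}G(z)\ge\operatorname{Im}z$. On $S$ we have $H<0$, and so $0<G<2\beta$.

The function $f(u)e^{\mathrm i\pi u}$ is integrable with spectrum in $[0,\infty)$, so it belongs to the Hardy space $H^1$ of the upper half-plane. For each integer $l\ge1$, the function $e^{\mathrm i\pi\{lG(z)-z\}}$ is bounded and analytic there. The product belongs to $H^1$ and thus has integral zero:

$$\int fe^{\mathrm i\pi lG}=0.$$

Conjugation gives the same result for $l\le-1$. Now let $\theta$ be bounded and piecewise continuous, with period $2$ and mean $\bar\theta$. Bounded convergence of its Fejér sums gives

$$\int f(u)\,\theta\{G(u)\}\,du=\bar\theta\int f. \tag{3.6}$$

This argument also proves (3.6) with $G(u)=u$.

Take $\theta$ to be the indicator of $(0,2\beta)+2\mathbb Z$, and put $\chi=\theta\circ G$. Then $\chi=1$ on $S$, and

$$\int_Sf_+\le\int\chi f_+=\beta\int f+\int\chi f_-\le\beta\int f+\int f_-=\int\rho_\beta(f).$$

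This proves (3.5).

If $f\ge0$ on $E$, then (3.4) follows from (3.5) with $\beta=\alpha$ and $S\supset E$. If $f\le0$ on $E$, it follows by applying (3.5) to $-f$ with $\beta=1-\alpha\ge\alpha$, since $\rho_{1-\alpha}(-f)=\rho_\alpha(f)$.

*Step 2: a bound on the oscillation.* We claim that

$$\sup f-\inf f\le0.894\,\|f\|_1. \tag{3.7}$$

Let $\tau(u)\in(-1,1]$ be the residue of $u$ modulo $2$. Put

$$v=\frac{\tau(2-|\tau|)}2,\qquad k(u)=\frac{v(u)}u+\frac{|\tau(u)|}2.$$

For $0<t<1$, the largest and smallest values of $v(u)/u$ on $t+2\mathbb Z$ are $1-t/2$ and $-t/2$, taken at $t$ and $t-2$. Since $k$ is even almost everywhere, $0\le k\le1$ almost everywhere.

The Fourier series of $v$ is $\sum_{j\ge1}v_j\sin\pi ju$, where

$$v_j=\frac{(-1)^{j+1}}{\pi j}+\frac{2\{1-(-1)^j\}}{(\pi j)^3}.$$

Its partial sums are uniformly bounded, vanish at $0$ and have uniformly bounded derivatives on $[-1/2,1/2]$. They therefore remain uniformly bounded after division by $u$, and we may integrate term by term.

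We have $\int f(u)u^{-1}\sin(\pi ju)\,du=\pi f(0)$ for each $j\ge1$. Applying (3.6) with $G(u)=u$ to $|\tau|/2$, we obtain

$$\int fk=\Lambda f(0)+\frac14\int f,\qquad \Lambda=\pi\sum_jv_j=\log2+\frac{7\zeta(3)}{2\pi^2}=1.1194\ldots.$$

Apply this identity to two translates of $f$ and subtract. The result is

$$\Lambda\{f(y)-f(y')\}=\int f(u)\{k(u-y)-k(u-y')\}\,du\le\|f\|_1.$$

Since $1/\Lambda<0.894$, (3.7) follows.

*Step 3: both signs.* Suppose that (3.4) fails, and normalise so that $\|f\|_1=1$. The level sets of $|f|$ are null, so we may take $E=\{|f|>c\}$ with $c>0$ and $|E|=2\alpha$. By Step 1, $f$ takes both signs on $E$. Writing $M=\|f\|_\infty$, we have

$$\sup f-\inf f\ge M+c. \tag{3.8}$$

Since $\int\rho_\alpha(f)\ge\alpha$, the average of $|f|$ over $E$ exceeds $1/2$. Put $\Delta=M-1/2$. By (3.3), $0<\Delta\le0.041$, and

$$\int_E(M-|f|)<2\alpha\Delta\le\Delta.$$

Choose the sign so that $\gamma=M\mp f$ vanishes somewhere. Then $\gamma\ge0$ on the whole line, and $|\gamma''|\le\pi^2/3$ by (3.2). These two facts imply that $\gamma'^2\le(2\pi^2/3)\gamma$. Within the component of $E$ containing that zero, $\gamma$ rises from $0$ to $M-c$ on each side. Hence

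$$\Delta>\int_E(M-|f|)\ge2\int_0^{M-c}\Big(\frac{3y}{2\pi^2}\Big)^{1/2}dy=\Big\{\frac{8(M-c)^3}{3\pi^2}\Big\}^{1/2}.$$

Thus $M-c<(3\pi^2/8)^{1/3}\Delta^{2/3}<1.547\Delta^{2/3}$, and

$$M+c=1+2\Delta-(M-c)>1+2\Delta-1.547\Delta^{2/3}.$$

The last expression decreases on $(0,0.041]$ and exceeds $0.897$ at $0.041$. Together with (3.8), this contradicts (3.7). Hence (3.4) holds.

*Step 4: sharpness.* Take

$$f(u)=\frac{\cos\pi u-\cos\pi\alpha}{\alpha^2-u^2}\in\mathcal B,\qquad E=(-\alpha,\alpha),$$

and let $\theta$ be the indicator of $E+2\mathbb Z$. The function $f$ is negative exactly on the translates $E+2j$, $j\ne0$. Therefore $1_E|f|-\rho_\alpha(f)=(\theta-\alpha)f$, which has integral zero by (3.6). Equality holds in (3.4), and the inequality fails for every longer interval containing $E$. ∎

We next construct a kernel whose products with polynomials are restrictions of functions in $\mathcal B$. For $p\ge2$, put

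$$q=p+\lceil5p^{1/2}\log p\rceil,\qquad L=\frac q2+1,$$

and define

$$K_p(u)=\frac{C_p}{\Gamma(L+Lu)\,\Gamma(L-Lu)},\qquad |u|<1, \tag{3.9}$$

with $K_p=0$ elsewhere and $C_p$ chosen so that $\int K_p=1$. This kernel is continuous, symmetric and log-concave. At the points $u=(2j-q)/(q+2)$, $0\le j\le q$, it is proportional to $\binom qj$.

**Theorem 3.3.** *For fixed $0<\alpha\le1/2$, as $p\to\infty$,*

$$\varepsilon_p(K_p,\alpha)\ge\frac{2\alpha}p\{1-O(p^{-1/2}\log p)\}.$$

*Moreover, $v_p(K_p)\le\{1/2+o(1)\}p$, whereas the minimum of $v_p(K)$ over kernels satisfying* (iii) *is $\{1/\pi+o(1)\}p$.*

**Proof.** Let $W(y)=1/\{\Gamma(L+y)\Gamma(L-y)\}$ on the whole line, and put $y_j=j-q/2$, $0\le j\le q$. The reflection formula gives

$$W(y)=(-1)^q\,\frac{\sin\pi(y-y_0)}{\pi\prod_{j=0}^q(y-y_j)}.$$

By partial fractions, every $Q\in\mathcal P_q$ satisfies

$$Q(y)W(y)=\sum_{j=0}^qQ(y_j)W(y_j)\,\frac{\sin\pi(y-y_j)}{\pi(y-y_j)}. \tag{3.10}$$

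For $P\in\mathcal P_p$, the function $f(y)=C_pP(y/L)W(y)$ is $O(y^{-2})$ at infinity. By (3.10), it belongs to $\mathcal B$. On $[-L,L]$ it equals $(PK_p)(y/L)$.

We show that $f$ is negligible outside $[-L,L]$. Let $l=q-p$, and let $T_l$ be the Chebyshev polynomial of degree $l$. Apply (3.10) to $Q(y)=C_pP(y/L)T_l(2y/q)$. Since $|T_l(2y_j/q)|\le1$,

$$|f(y)|\le\frac{(q+1)\|f\|_\infty}{T_l(2|y|/q)},\qquad |y|\ge L.$$

Substitute $2|y|/q=\cosh t$, and note that $|y|\ge L$ implies $t\ge q^{-1/2}$. This gives

$$\int_{|y|>L}\frac{dy}{T_l(2|y|/q)}\le q\int_{q^{-1/2}}^\infty e^{-(l-1)t}\,dt\le q\,e^{-(l-1)/\sqrt q}.$$

Put $\delta=(q+1)^3e^{-(l-1)/\sqrt q}$, so that $\delta=O(p^{-1})$. Using (3.2), (3.3) and $T_l\ge1$ on $[1,\infty)$, we obtain

$$\int_{|y|>L}|f|\le\delta\|f\|_1,\qquad \int_{|y|>L}f^2\le\delta\|f\|_2^2. \tag{3.11}$$

Now let $p$ be so large that $12\delta<2\alpha$, and normalise $\|f\|_1=1$. Suppose that some $E\subset[-L,L]$ with $|E|\le2\alpha-12\delta$ satisfies $\int_E|f|>\int_{-L}^L\rho_\alpha(f)$. By (3.11),

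$$\int_E|f|>\int\rho_\alpha(f)-\delta\ge\alpha-\delta,$$

and so $\|f\|_\infty>1/2$. By (3.2), on the interval of length one centred at a maximum of $|f|$ we have

$$|f|>\frac12-\frac{\pi^2}{24}>\frac1{12}.$$

Add to $E$ a subset of this interval which is disjoint from $E$ and has measure $12\delta$. The enlarged set has measure at most $2\alpha$, and the integral of $|f|$ over it exceeds $\int\rho_\alpha(f)$. This contradicts Theorem 3.2. Rescaling to $[-1,1]$, we conclude that

$$\varepsilon_p(K_p,\alpha)\ge\frac{2\alpha-12\delta}{q+2},$$

which proves the first assertion.

For the variance, take $P=\kappa$ and write $v=v_p(K_p)$. Since $K_p$ is largest at $0$,

$$v\le K_p(0)\int\kappa^2K_p=K_p(0)\kappa(0)=f(0).$$

By (3.2) and (3.11), $f(0)^2\le\|f\|_2^2\le Lv/(1-\delta)$. Hence $v\le L/(1-\delta)=\{1/2+o(1)\}p$.

For any kernel, the function $\kappa K$ represents evaluation at $0$ on $\mathcal P_p$. Among functions on $[-1,1]$ with this property, the Legendre reproducing kernel has the least $L_2$ norm, and it is obtained from the uniform kernel. Its squared norm is

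$$\sum_{0\le j\le p/2}\Big(2j+\frac12\Big)16^{-j}\binom{2j}{j}^2=\{1/\pi+o(1)\}p.\qquad ∎$$

Theorems 3.1 and 3.3, with the symmetry in $\alpha$, give the best possible breakdown point.

**Corollary 3.1.** *For each fixed $0<\alpha<1$, with the supremum taken over kernels satisfying* (iii)*,*

$$\lim_{p\to\infty}\ p\,\sup_K\varepsilon_p(K,\alpha)=\lim_{p\to\infty}\ p\,\varepsilon_p(K_p,\alpha)=2\min(\alpha,1-\alpha).$$

### 3.2. Remarks

**Remark 1.** The limits are taken in order: first $n\to\infty$ with $p$ fixed, and then $p\to\infty$. Theorem 3.1(a) applies to every $p$, so no kernel lets a local linear median tolerate more than a third of its window, or a local cubic median more than a fifth. We have not determined $\sup_K\varepsilon_p(K,\alpha)$ for fixed $p\ge1$, and we do not claim that (3.9) is a good choice for small $p$.

**Remark 2.** The running interquartile range of Welsh (1996) is a difference of two quartile fits. With $K_p$, it and its derivative estimates therefore remain bounded under contamination of a fraction $\{1-o(1)\}/(2p)$ of the window. By Corollary 3.1, no kernel does asymptotically better for the quartile fits themselves.

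**Remark 3.** Huber's loss with a fixed scale differs by a bounded function from a multiple of $\rho_{1/2}$. The proof of the first assertion of Lemma 2.1 is unaffected by such a change. Our breakdown results for the median thus apply to the coefficient vector of the local Huber fit with fixed scale. They do not cover simultaneous M-estimation of the spread, or fits based on nonconvex criteria.

**Remark 4.** Suppose that $x$ is at or near an endpoint of the support, where the design density has a positive one-sided limit. The limiting design is then uniform on a subinterval of $[-1,1]$. An affine map takes this subinterval to $[-1,1]$ and preserves $\mathcal P_p$. The breakdown bounds are therefore unchanged, provided that $K_p$ is stretched over the available part of the window. The variance comparison in Theorem 3.3 concerns interior points only.

## 4. Examples

We now compare the optimum with the performance of particular kernels.

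**• Kernels in common use**

Suppose that

$$c_1(1-u^2)^a\le K(u)\le c_2(1-u^2)^a,\qquad |u|<1, \tag{4.1}$$

where $c_1,c_2>0$ and $a$ is a nonnegative integer. This includes the uniform, triangular, Epanechnikov, biweight and tricube kernels, and the Gaussian kernel truncated at a fixed point. The next result extends the known order for unweighted fits by the usual argument.

**Proposition 4.1.** *For fixed $\alpha$ and fixed $K$ satisfying* (iii) *and* (4.1)*, $p^2\varepsilon_p(K,\alpha)$ is bounded away from zero and infinity for $p\ge1$.*

**Proof.** Put $Q=P(1-u^2)^a$, which has degree at most $d=p+2a$. Markov's inequality $\|Q'\|_\infty\le d^2\|Q\|_\infty$ on $[-1,1]$ implies that $\|Q\|_\infty\le4d^2\|Q\|_1$. Hence

$$\int_E|P|K\le4c_2d^2|E|\,\|Q\|_1,\qquad \int\rho_\alpha(P)K\ge\alpha c_1\|Q\|_1,$$

which gives the lower bound.

For the upper bound, put $j=\lfloor p/(a+2)\rfloor+1$ and define $P\in\mathcal P_p$ by

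$$P(\cos t)=\Big\{\frac{\sin(jt/2)}{\sin(t/2)}\Big\}^{2a+4}.$$

The range $t\le1/j$ contributes at least $cj^2$ to $\int PK$. The range $t>T/j$ contributes at most $C\int_{T/j}^\infty t^{-3}dt=Cj^2/(2T^2)$. For a sufficiently large constant $T$, the interval corresponding to $t\le T/j$ thus carries more than half of $\int PK$. Its length is at most $T^2/(2j^2)$. ∎

Replacing any of these kernels by $K_p$ therefore multiplies the breakdown point by a factor of order $p$.

**• The uniform kernel**

In the proof of Theorem 3.1(a), take the $a_j$ to be the points $\cos\{j\pi/(p+2)\}$ in increasing order. It is classical that the sign of $\Omega$ is then orthogonal to $\mathcal P_p$ on $[-1,1]$ (Pinkus (1989)). Each term on the left of (3.1) equals $-\operatorname{sign}(\Omega)P_j$ and so has integral zero. Using an end interval gives

$$\varepsilon_p(K,1/2)\le\sin^2\frac{\pi}{2p+4}$$

for the uniform kernel. Table 1 compares this bound with that of Theorem 3.1(a).

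Table 1. Upper bounds on the breakdown point of the running median of order $p$.

| | $p=1$ | $p=2$ | $p=3$ | $p=5$ | $p=10$ |
|---|---|---|---|---|---|
| Any kernel | 0.333 | 0.250 | 0.200 | 0.143 | 0.083 |
| Uniform kernel | 0.250 | 0.146 | 0.095 | 0.050 | 0.017 |

**• A single patch of outliers**

Suppose that the contamination occupies one interval of covariate values, so that $E$ in (2.2) is restricted to be an interval. The proof of Theorem 3.1(a) uses only intervals, so the bound $1/(p+2)$ still applies. For this kind of contamination it is attained exactly, for every $p$.

Divide $[-1,1]$ into $p+2$ intervals of length $b=2/(p+2)$, and let $K$ be proportional to $\binom{p+1}j$ on the $j$th of them, $0\le j\le p+1$. Differences of order $p+1$ annihilate $\mathcal P_p$. Thus, for $-1<u<-1+b$,

$$\sum_{j=0}^{p+1}(-1)^j(PK)(u+jb)=0.$$

No term in this sum can exceed half the sum of the absolute values of the terms. An interval $E$ of length at most $b$ contains at most one of the points $u+jb$, for almost every $u$. Integrating over $u$ gives $\int_E|P|K\le\frac12\int|P|K$. The best breakdown point of a running median of order $p$ against a single patch is therefore exactly $1/(p+2)$.
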